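# Sharp Uniform Rates for Drift Estimation From $\widetilde\rho$-Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the kernel estimate of the one-step drift of a stationary sequence on expanding intervals, assuming of the dependence only that $\widetilde\rho(k)<1$ for some $k$. The sampling step is fixed, and the drift and volatility are Lipschitz. The marginal density is bounded, has a second moment, and is at least $\gamma_n$ on the $n$th interval. For sub-Gaussian innovations, bounded volatility and a bandwidth $h_n$ small enough to control the bias, we prove almost sure uniform convergence, with a rate, whenever $nh_n\gamma_n/(\log n)^{5/2}\to\infty$. An example with Gaussian marginals shows that this condition cannot be weakened in the range $\gamma_n\ge n^{-1+\delta}$. For compactly supported kernels, power bandwidths and under local regularity conditions, we find the best constant in the stochastic error on a fixed interval. We also show that the minimax uniform rate over a Lipschitz class with sub-Gaussian innovations is $(\log^2n/(n\gamma_n))^{1/3}$, when $\gamma_n\ge n^{-1+\delta}$ decays like a Gaussian density.

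**Keywords:** *Almost sure convergence, Drift coefficient, Exponential inequality, Kernel estimate, Minimax rate, $\widetilde\rho$-mixing sequences.*

## 1 Introduction

Consider a stationary solution of
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,$$
observed at times $0,d,\dots,nd$. Regressing the increments on the positions gives a kernel estimate $\mu_{d,n}$, with bandwidth $h_n$, of the one-step drift $\mu_d(x)=E(X_d-X_0\mid X_0=x)$. We are concerned with its uniform error on intervals $C_n$ on which the marginal density is at least $\gamma_n$.

Arfi [3] stated that this error tends to zero almost surely if the observations are $\widetilde\rho$-mixing, the innovations are Gaussian, $h_n=o(\gamma_n)$, and $n^{1-\xi}h_n/\log n\to\infty$ for some $\xi\in(0,1/2)$. A regression version appears in [4]. The theorem of [3] gives no rate. It also needs a correction, because its hypotheses allow $nh_n\gamma_n\to0$ (see Remark 2).

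Rates are known under other assumptions on the dependence. For independent data on a fixed interval, the stochastic error has order $\sqrt{\log n/(nh_n)}$ for power bandwidths, with an exact constant (Einmahl and Mason [8]). The minimax rate for Lipschitz regression is then $(\log n/n)^{1/3}$ (Stone [16]). Hansen [10] and Kristensen [13] treat expanding sets under polynomial strong mixing. Zhao and Lin [18] consider density estimates under a summability condition on the $\rho$-mixing coefficients. Diffusions and recurrent Markov chains are treated in [1], [9] and [11]. These works use independence, a mixing rate or the Markov property, and the $\widetilde\rho$ condition supplies none of them.

Here we determine what that condition gives by itself. Under the assumptions of Section 2, Theorem 1 provides a rate whose leading stochastic term is $\log n/\sqrt{nh_n\gamma_n}$. For Gaussian innovations it gives consistency when $nh_n\gamma_n/(\log n)^{5/2}\to\infty$. Theorems 3, 4 and 5 show, each under the restrictions stated there, that this threshold is necessary, identify the best constant, and prove that no other estimator avoids the extra logarithm. Sharpness always refers to the class of $\widetilde\rho$-mixing sequences. Our extremal examples are not sampled diffusions, and under their stronger assumptions the works above obtain the factor $\sqrt{\log n}$.

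For two $\sigma$-fields, let $\rho(\mathcal A,\mathcal B)$ be the supremum of the correlations between square integrable $\mathcal A$-measurable and $\mathcal B$-measurable variables. For a random sequence, write $\mathcal F_S$ for the $\sigma$-field generated by the terms with indices in $S$.

**Definition.** Put $\widetilde\rho(k)=\sup\rho(\mathcal F_S,\mathcal F_T)$, where $S,T$ range over finite index sets at distance at least $k$, and put $\widetilde\rho_\infty=\lim_k\widetilde\rho(k)$. The sequence is *$\widetilde\rho$-mixing* if $\widetilde\rho_\infty<1$.

The usual tools for such sequences are the variance bound of Bradley [5] and the moment inequalities of Bryc and Smoleński [7], Peligrad and Gut [14], and Utev and Peligrad [17]. A moment of fixed order loses a power of $n$ in a uniform bound, so we prove an exponential inequality (Lemma 6). Its proof combines the random splitting of the index set used in [5] and [7] with exponential test functions, as in the derivation of concentration from a Poincaré inequality [2]. Our examples superpose independent sequences, a device familiar from the constructions in [6].

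## 2 The Model, the Notation, Some Definitions

The step $d$ is fixed, and from now on $X_j$ denotes the observation at time $jd$. We do not require that it come from a diffusion. We suppose that
$$X_{j+1}-X_j=\mu_d(X_j)+\sigma_d(X_j)Y_{j+1},\qquad E(Y_{j+1}\mid X_j)=0,\quad E(Y_{j+1}^2\mid X_j)=1,$$
with $\sigma_d>0$. The conditioning is on $X_j$ alone, so the $Y_j$ need not be martingale differences. With $K_j(x)=K((x-X_j)/h_n)$ and $0/0=0$, the estimate is
$$\mu_{d,n}(x)=\frac{\sum_{j=0}^{n-1}K_j(x)(X_{j+1}-X_j)}{D_n(x)},\qquad D_n(x)=\sum_{j=0}^{n-1}K_j(x).$$

Our assumptions are as follows.

**(A.1)** $(X_j)$ is strictly stationary, and $\widetilde\rho(k)\le r$ for some $k\ge1$ and $r\in(0,1)$.

**(A.2)** $\mu_d$ and $\sigma_d$ are Lipschitz with constant $L$.

**(A.3)** $EX_0^2\le\Gamma$, and $X_0$ has a density $f\le\Gamma$. On $C_n=[-c_n,c_n]$, where $c_n\ge1$, we have $f\ge\gamma_n>0$.

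**(A.4)** $K\ge0$ is Hölder of order $\alpha\in(0,1]$, with $K(0)>0$, $\int K=1$, $\int z^2K(z)\,dz<\infty$ and $\sup_z(1+|z|)K(z)<\infty$.

**(A.5)** $h_n\to0$, $nh_n\to\infty$ and $\beta_n\to0$. Here $\beta_n=h_n$ if $K$ has compact support, and $\beta_n=h_n/\sqrt{\gamma_n}$ otherwise.

Let $M_n\ge1$ be a nondecreasing sequence with $\sum_nP(|Y_1|>M_n)<\infty$. By monotonicity, $nP(|Y_1|>M_n)\to0$. We measure the error by
$$\Delta_n=\sup_{x\in C_n}\frac{|\mu_{d,n}(x)-\mu_d(x)|}{1+\sigma_d(x)},$$
which is equivalent to the ordinary uniform error when $\sigma_d$ is bounded.

Three further assumptions are used only in Theorem 4.

**(B.1)** $K$ vanishes outside $[-1,1]$, $h_n=n^{-\tau}$ with $0<\tau<1$, $c_n$ is nondecreasing, and $nh_n\gamma_n/(M_n\log n)^2\to\infty$.

**(B.2)** $f(y)/f(x)\to1$ and $\sigma_d(y)/\sigma_d(x)\to1$, uniformly in $x\in C_n$ and $|y-x|\le3h_n$.

**(B.3)** $E(|Y_1|^3\mid X_0)$ is bounded, and for each $j\ge1$ we have $\|P(|X_j-X_0|\le\eta\mid X_0)\|_\infty\to0$ as $\eta\to0$.

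We write $\nu$, $\varphi$ and $\Phi$ for the standard normal law, density and distribution function, and we put $\lambda(r)=\sqrt{2\log(1/r)}$. A strictly stationary sequence is called *standard* if $X_0$ and $X_1$ are independent with law $\nu$. Such a sequence fits the model with $f=\varphi$, $\mu_d(x)=-x$, $\sigma_d=1$ and $Y_j=X_j$. The letters $c,C$ denote positive constants which may change from line to line.

## 3 Main Results

**Theorem 1.** *Assume (A.1)–(A.5) and $nh_n\gamma_n/\log^2n\to\infty$. There is $C=C(k,r,L,\Gamma,K)$ such that, almost surely for all large $n$,*
$$\Delta_n\le C\left(\beta_n+\frac{\log n}{\sqrt{nh_n\gamma_n}}+\frac{M_n\log^2n}{nh_n\gamma_n}\right).\tag{3.1}$$
*For $n\ge n_0$, the probability that (3.1) fails is at most $n^{-2}+nP(|Y_1|>M_n)$. The index $n_0$ depends only on the same parameters and on $(h_n)$ and $(\gamma_n)$.*

**Corollary 2.** *Under (A.1)–(A.5), $\Delta_n\to0$ almost surely in each of the following cases:*

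1. *$Y_1$ is sub-Gaussian and $nh_n\gamma_n/(\log n)^{5/2}\to\infty$;*
2. *$Y_1$ is bounded and $nh_n\gamma_n/\log^2n\to\infty$;*
3. *$E|Y_1|^p<\infty$ for some $p\ge2$ and $n^{1-1/p}h_n\gamma_n/\log^2n\to\infty$.*

The first condition is necessary, even when the dependence is arbitrarily weak.

**Theorem 3.** *For every $r\in(0,1)$ there is a standard sequence with $\widetilde\rho(1)\le r$ that has the following property. Let $c_n\ge1$ and $\gamma_n=\varphi(c_n)$. Assume (A.4), (A.5), and $\gamma_n\ge n^{-1+\delta}$ for some $\delta>0$ and all large $n$. Then $\Delta_n\to0$, almost surely or in probability, if and only if*
$$\frac{nh_n\gamma_n}{(\log n)^{5/2}}\longrightarrow\infty .$$

For the next result, introduce the stochastic part of the error and its normalized maximum:
$$T_n(x)=\frac{\sum_{j<n}K_j(x)\sigma_d(X_j)Y_{j+1}}{D_n(x)},\qquad \Lambda_n=\frac1{\log n}\sup_{x\in C_n}\frac{\sqrt{nh_nf(x)}\,|T_n(x)|}{\sigma_d(x)\|K\|_2}.$$
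Under (B.1), $|\mu_{d,n}-\mu_d-T_n|\le Lh_n$ wherever $D_n>0$. So $T_n$ may be replaced below by $\mu_{d,n}-\mu_d$ if $\tau\ge1/3$ and $\inf\sigma_d>0$.

**Theorem 4.** *(a) Assume (A.1)–(A.5) and (B.1)–(B.3), and let $\kappa=\limsup\log c_n/\log n$. Then*
$$\limsup_{n\to\infty}\Lambda_n\le\frac{\tau+\kappa}{\sqrt{2\log(1/\widetilde\rho_\infty)}}\quad a.s.,$$
*where the right side is $0$ if $\widetilde\rho_\infty=0$.*

*(b) The constant is best possible for $\kappa=0$. Let $K$ and $\tau$ be as in (a), let $C_n=[-1,1]$, and let $r,\varepsilon\in(0,1)$. There is a standard sequence satisfying all the assumptions of (a), with $\widetilde\rho(2)\le r$, for which*
$$\limsup_{n\to\infty}\Lambda_n\ge\frac{(1-\varepsilon)\tau}{\sqrt{2\log(1/r)}}\quad a.s.$$

**Theorem 5.** *Fix $r\in(0,1)$. Let $c_n\ge1$ and $\gamma_n=\varphi(c_n)/2$, with $\gamma_n\ge n^{-1+\delta}$ for some $\delta>0$ and all large $n$. Let $\mathcal P_n$ be the class of laws that satisfy (A.1)–(A.3) with $k=2$, $L=2$, $\Gamma=1$, and have $\sigma_d\le1$ and $E\exp(Y_1^2/10)\le2$. Put*
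$$\psi_n=\left(\frac{\log^2n}{n\gamma_n}\right)^{1/3}.$$
*If $K$ satisfies (A.4) and has compact support, and $h_n=\psi_n$, then for some $C$*
$$\sup_{P\in\mathcal P_n}P\Big(\sup_{C_n}|\mu_{d,n}-\mu_d|>C\psi_n\Big)\to0.$$
*Conversely, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widehat\mu}\sup_{P\in\mathcal P_n}P\Big(\sup_{C_n}|\widehat\mu-\mu_d|>c\psi_n\Big)\ge\frac12,$$
*where the infimum is over all estimators based on $X_0,\dots,X_n$.*

**Remark 1.** For a diffusion with Lipschitz coefficients, Gronwall's lemma shows that the solutions started at $x$ and $y$ are at $L^2$ distance at most $C|x-y|$ at time $d$. This gives (A.2). The hypotheses of [3] therefore imply (A.1)–(A.5). With Gaussian innovations and bounded $\sigma_d$, both of which are used in [3], Corollary 2 gives the conclusion of that paper under $nh_n\gamma_n/(\log n)^{5/2}\to\infty$. The requirement $h_n=o(\gamma_n)$ is relaxed to $h_n^2=o(\gamma_n)$, and it disappears for compactly supported kernels.

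**Remark 2.** A condition on $nh_n\gamma_n$ is needed even for diffusions. Take the stationary solution of $dX_t=-X_t\,dt+\sqrt2\,dW_t$, with $K=\varphi$, $h_n=n^{-3/4}$ and $\gamma_n=\varphi(c_n)=n^{-1/2}$. The hypotheses printed in [3] hold, but $\Delta_n$ does not tend to zero. This is proved in Section 5.5.

## 4 Preliminary Results

Put $\overline Y_j=Y_j1_{\{|Y_j|\le M_n\}}$, $p_n(x)=EK_0(x)$, and
$$N_n(x)=\sum_{j<n}\zeta_j(x),\qquad \zeta_j(x)=K_j(x)\,\frac{\mu_d(X_j)-\mu_d(x)+\sigma_d(X_j)\overline Y_{j+1}}{1+\sigma_d(x)}.$$
If $\max_{j\le n}|Y_j|\le M_n$ and $D_n>0$ on $C_n$, then
$$\Delta_n=\sup_{C_n}|N_n|/D_n.\tag{4.1}$$
The first condition holds almost surely for all large $n$. Indeed, the Borel–Cantelli lemma gives $|Y_j|\le M_j$ for all large $j$. It also gives, for each fixed $j$, that $|Y_j|\le M_n$ for all large $n$.

**Lemma 6.** *Let $0<r<1$ and $0<\lambda<\lambda(r)$. There is $A=A(r,\lambda)$ with the following property. Let $Z_1,\dots,Z_n$ be centered, with $\widetilde\rho(1)\le r$, $|Z_i|\le M$ and $\sum EZ_i^2\le v^2$. Then*
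$$P\Big(\Big|\sum Z_i\Big|>\frac{uv}{\lambda}+AMu^2\Big)\le Ae^{-u},\qquad u\ge1.$$

**Proof.** We may assume $M>0$. Let $S=\sum Z_i$ and $Q=\sum Z_i^2$.

*Step 1.* We show that there is $A_0=A_0(r,\lambda)\ge1$ such that
$$P(S>uV/\lambda)\le A_0\big(e^{-u}+P(Q>V^2)\big)\tag{4.2}$$
whenever $u\ge0$, $V>0$ and $V^2\ge EQ$. By scaling, take $V=1$.

Let $\epsilon_i$ be independent symmetric signs, independent of the $Z_i$. Put $R=\sum\epsilon_iZ_i$, $U=S+R$ and $U'=S-R$. Given the signs, $U$ and $U'$ are twice the sums over two complementary index sets. Hence $EUU'\le r(EU^2+EU'^2)/2$, that is, $ES^2-EQ\le r(ES^2+EQ)$. This gives Bradley's variance bound
$$ES^2\le\frac{1+r}{1-r}EQ.\tag{4.3}$$
Applied to subfamilies, it yields $E(U^2\mid\epsilon)\le8/(1-r)$.

Since $re^{\lambda^2/2}<1$, we can choose $\delta>0$ with $e^{-\delta/2}>(r+\delta)e^{\lambda^2/2}$. Then choose $t=t(r,\delta)>0$ so that $P(U>t\mid\epsilon)\le\delta/2$. Define $\chi$ by
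$$\chi(0)=0,\qquad \chi'(s)=\min\{\lambda,(\lambda-\delta(s-u/\lambda))_+\}.$$
This function is concave and nondecreasing, and $\chi'$ is $\delta$-Lipschitz. Moreover $\chi(s)\le\lambda s$, $\chi(u/\lambda)=u$ and $\chi\le u+\lambda^2/(2\delta)$.

Let $\psi=e^{\chi/2}$. Splitting at $t$ and using the Cauchy–Schwarz inequality, we get
$$\big(E(\psi(U)\mid\epsilon)\big)^2\le2e^{\lambda t}+\delta E(\psi(U)^2\mid\epsilon),$$
and the same holds for $U'$. Apply the correlation bound to $\psi(U)$ and $\psi(U')$ given the signs, and then average. Since $U$ and $U'$ have the same law,
$$E\psi(U)\psi(U')\le(r+\delta)E\psi(U)^2+2e^{\lambda t}.\tag{4.4}$$

The properties of $\chi$ give
$$\psi(U)\psi(U')\ge e^{\chi(S)-\delta R^2/2},\qquad \psi(U)^2\le e^{\chi(S)+\chi'(S)R}.$$
Average these over the signs on the event $\{Q\le1\}$. By Jensen's inequality the first average is at least $e^{\chi(S)-\delta/2}$. Since $\cosh x\le e^{x^2/2}$, the second is at most $e^{\chi(S)+\lambda^2/2}$. With $I=E(e^{\chi(S)};Q\le1)$, inequality (4.4) therefore gives
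$$\big(e^{-\delta/2}-(r+\delta)e^{\lambda^2/2}\big)I\le e^{u+\lambda^2/(2\delta)}P(Q>1)+2e^{\lambda t}.$$
As $P(S>u/\lambda)\le e^{-u}I+P(Q>1)$, this proves (4.2).

*Step 2.* The variables $Z_i^2-EZ_i^2$ also have $\widetilde\rho(1)\le r$, and the sum of their squares is at most $M^2(Q+v^2)$. For positive $y\ge v^2$, apply (4.2) to them with $V=M\sqrt{5y}$. This gives, for $s\ge0$,
$$P\big(Q>v^2+sM\sqrt{5y}/\lambda\big)\le A_0\big(e^{-s}+P(Q>4y)\big).$$
Put $s_0=u+\log(2A_0)$ and $\sqrt{y_0}=v+\sqrt5Ms_0/\lambda$, so that $y_0\ge v^2+s_0M\sqrt{5y_0}/\lambda$. Taking $(y,s)=(4^iy_0,2^is_0)$, we obtain
$$P(Q>4^iy_0)\le A_0\big(e^{-2^is_0}+P(Q>4^{i+1}y_0)\big).$$
Since $Q$ is bounded and $2^i\ge i+1$, iteration yields
$$P(Q>y_0)\le\sum_{i\ge0}(A_0e^{-s_0})^{i+1}\le e^{-u}.$$
Now apply (4.2) to $S$ and to $-S$ with $V=\sqrt{y_0}$. ∎

We shall often use the following consequence. Under (A.1), let $Z_j$ be a function of $(X_j,X_{j+1})$, with $|Z_j|\le M$ and $\sum_{j<n}EZ_j^2\le v^2$. Splitting the indices into residue classes modulo $k+1$ gives, with $C=C(k,r)$,
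$$P\Big(\Big|\sum_{j<n}(Z_j-EZ_j)\Big|>C(uv+u^2M)\Big)\le Ce^{-u},\qquad u\ge1.\tag{4.5}$$

**Lemma 7.** *Assume (A.1)–(A.5). Let $n$ be large, with $c_n\le n$ and $nP(|Y_1|>M_n)\le1$. Then $p_n\ge ch_n\gamma_n$ on $C_n$. Moreover, with probability at least $1-n^{-2}$, the following bounds hold everywhere on $C_n$:*
$$|D_n-np_n|\le C\big(\sqrt{np_n}\log n+\log^2n\big),$$
$$|N_n|\le C\big(\beta_nnp_n+\sqrt{np_n}\log n+M_n\log^2n\big).$$
*The constants and the threshold for $n$ have the dependence described in Theorem 1.*

**Proof.** We may assume $1/n\le h_n\le1$ and $\beta_n\le1$. There is $z_0\in(0,1]$ with $K\ge K(0)/2$ on $[-z_0,z_0]$. For $x\in C_n$, one of the intervals $[x-z_0h_n,x]$ and $[x,x+z_0h_n]$ lies in $C_n$. This proves the lower bound on $p_n$.

Next,
$$E\big[K_0(x)(X_0-x)^2\big]\le C\beta_n^2p_n(x).$$
This is immediate if $K$ has compact support. Otherwise the left side is at most $\Gamma h_n^3\int z^2K$, and we use the lower bound on $p_n$.

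By (A.2) and (A.4), it follows that $|\zeta_0(x)|\le CM_n$ and $E\zeta_0(x)^2\le Cp_n(x)$. Since $E(Y_1\mid X_0)=0$, the Cauchy–Schwarz inequality also gives
$$|E\zeta_0(x)|\le C\beta_np_n(x)+C\sqrt{p_n(x)P(|Y_1|>M_n)}\le C\beta_np_n(x)+C\sqrt{p_n(x)/n}.$$

Take a grid in $C_n$ of mesh $n^{-5/\alpha}$. Apply (4.5) to the $K_j(x)$ and to the $\zeta_j(x)$, with $u$ a large multiple of $\log n$. Both bounds then hold at all grid points outside an event of probability $n^{-3}$.

Outside a further event of probability $\Gamma n^{-3}$, we have $\max_{j<n}|X_j|\le n^2$. In that case, for $x,y\in C_n$ with $|x-y|\le1$,
$$|D_n(x)-D_n(y)|+n|p_n(x)-p_n(y)|+M_n^{-1}|N_n(x)-N_n(y)|\le Cn^4|x-y|^\alpha.$$
So the bounds extend from the grid to $C_n$. ∎

The lower bounds use two known facts about maximal correlation.

**(F1)** If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then $\rho(\bigvee\mathcal A_i,\bigvee\mathcal B_i)=\sup_i\rho(\mathcal A_i,\mathcal B_i)$. This is the Csáki–Fischer theorem; see [6, Chapter 6].

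**(F2)** $\rho(\mathcal A,\mathcal H)^2$ is the supremum of $\operatorname{Var}E(F\mid\mathcal H)/\operatorname{Var}F$ over nonconstant $F\in L^2(\mathcal A)$. Consequently, if $\mathcal A$ and $\mathcal B$ are conditionally independent given $\mathcal H$, then $\rho(\mathcal A,\mathcal B)\le\rho(\mathcal A,\mathcal H)\rho(\mathcal B,\mathcal H)$.

We now construct a stationary signal which is occasionally large for a long time. Fix $\lambda,z>0$, $w\in(0,1/2)$ and an integer $\ell\ge2$. For $t\in\mathbb Z$, take independent variables $B'_t\sim\text{Bernoulli}(1/\ell)$, $B_t\sim\text{Bernoulli}(w)$ and $\mathsf E_t$, exponential with rate $\lambda$. Put
$$V=\{t:B'_t=1,\ B'_{t+1}=\dots=B'_{t+\ell-1}=0\},\qquad \Theta_t=B_t\mathsf E_t1_{\{\mathsf E_t\le z+1\}}.$$
The blocks $[t,t+\ell)$, $t\in V$, are disjoint. Let $\theta_j=\Theta_t$ on the block starting at $t$, and let $\theta_j=0$ outside the blocks. Then $E\theta_0^2\le2/\lambda^2$. Since $P(t\in V)\ge1/(e\ell)$, we also have, for $\ell>n+1$,
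$$P(\theta_{-1}=\theta_0=\dots=\theta_n\ge z)\ge\frac{\ell-n-1}{e\ell}\,w(1-e^{-\lambda})e^{-\lambda z}.\tag{4.6}$$

**Lemma 8.** *Let $0<r<1$ and $\lambda>\lambda(r)$. There are $w\in(0,1/2)$ and $\varepsilon_0>0$, depending only on $r$ and $\lambda$, such that the following holds for all $\ell$ and $z$. Let $(R_j)$ be i.i.d. and let $(G_j)$ be i.i.d. with law $\nu$, these two sequences and $(\theta_j)$ being independent. Let $g$ be a function with $0\le g\le\varepsilon_0$ and $\ell Eg(R_0)^2\le1$, and put $\xi_j=\theta_jg(R_j)+G_j$. Then the stationary sequence $(R_j,\xi_j)$ has $\widetilde\rho(1)\le r$.*

**Proof.** *Step 1: one observation.* Let $\Theta=\Theta_0$ and $U_s=\Theta+G_0/\sqrt s$. We claim that for each $s>0$,
$$\limsup_{w\to0}\ \sup_z\rho(\Theta,U_s)^2\le e^{-\lambda^2/(4s)}.\tag{4.7}$$
We use Schur's test with the function $\psi=e^{\lambda\Theta/2}1_{\{\Theta>0\}}$.

Given $U_s=y$ and $\Theta>0$, the law of $\Theta$ is the normal law with mean $y-\lambda/s$ and variance $1/s$, conditioned on $(0,z+1]$. Removing the upper restriction increases the mean of $\psi$. So for $\varepsilon>0$ there is $y_0=y_0(\varepsilon,s,\lambda)>0$ such that
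$$E(\psi\mid U_s=y)\le(1+\varepsilon)e^{\lambda y/2-3\lambda^2/(8s)},\qquad y\ge y_0.$$
For $y\le y_0$, Bayes' formula and $P(\Theta=0)\ge1/2$ give
$$E(\psi\mid U_s=y)\le2w\int_0^\infty\lambda e^{-\lambda t/2}e^{s(yt-t^2/2)}dt\le4we^{sy_0^2/2}.$$
Hence, on $\{\Theta>0\}$,
$$E\big(E(\psi\mid U_s)\mid\Theta\big)\le\varkappa\psi,\qquad \varkappa=(1+\varepsilon)e^{-\lambda^2/(4s)}+4we^{sy_0^2/2}.$$

Let $F$ be a square integrable function of $\Theta$. After subtracting a constant, we may assume that it vanishes at $0$. Then $(EF)^2\le wEF^2$, and the conditional Cauchy–Schwarz inequality gives
$$E\big[E(F\mid U_s)^2\big]\le E\big[(F^2/\psi)\,E(\psi\mid U_s)\big]\le\varkappa EF^2\le\frac{\varkappa}{1-w}\operatorname{Var}F.$$
This proves (4.7).

*Step 2: one block.* Fix $r'\in(e^{-\lambda^2/2},r)$. Consider a block with signal $\Theta$, and two disjoint subsets $S,T$ of it.

Given $(R_j)_{j\in S}$, the observations in $S$ have a sufficient statistic for $\Theta$ of the form $U_s$, where $s=\sum_{j\in S}g(R_j)^2$. They carry no information if $s=0$. We have $Es\le|S|/\ell$ and $\operatorname{Var}s\le\varepsilon_0^2$.

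For an integer $m$, put $s_S=(\lceil m|S|/\ell\rceil+1)/m$. Chebyshev's inequality gives $P(s>s_S)\le m^2\varepsilon_0^2$. The $R_j$ are independent of $\Theta$, and $\rho(\Theta,U_s)$ is nondecreasing in $s$. Therefore
$$\rho(\Theta,\mathcal F_S)^2\le\rho(\Theta,U_{s_S})^2+m^2\varepsilon_0^2.$$
For fixed $m$, the numbers $s_S$ and $s_T$ range over a fixed finite set, and $s_S+s_T\le1+4/m$. By (F2) and (4.7), as $w,\varepsilon_0\to0$,
$$\rho(\mathcal F_S,\mathcal F_T)\le\exp\Big(-\frac{\lambda^2}{8s_S}-\frac{\lambda^2}{8s_T}\Big)+o(1)\le\exp\Big(-\frac{\lambda^2}{2+8/m}\Big)+o(1).$$
This is at most $r'$ if we first take $m$ large and then $w$ and $\varepsilon_0$ small.

*Step 3: the positions of the blocks.* Let $F$ and $F'$ have variance one and depend on the observations in two disjoint finite subsets of $\mathbb Z$. Given $V$, the blocks and the remaining observations are independent. By (F1) and Step 2, $E\operatorname{Cov}(F,F'\mid V)\le r'$.

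Write $\phi(V)=E(F\mid V)$ and $L_i=((i-1)\ell,(i+1)\ell)$. The set $V\setminus L_i$ does not depend on $(B'_t)_{i\ell\le t<(i+1)\ell}$. The Efron–Stein inequality [15] states that $\operatorname{Var}\phi\le\sum_iE(\phi-\phi_i)^2$ when $\phi$ is a function of independent variables and $\phi_i$ does not depend on the $i$th of them. Thus
$$\operatorname{Var}\phi(V)\le\sum_iE\big(\phi(V\setminus L_i)-\phi(V)\big)^2.$$

Let $A_i$ be the event that $B_t=0$ for all $t\in V\cap L_i$. There are at most two such $t$, so $\pi_i=P(A_i\mid V)\ge(1-w)^2$. Deleting these points from $V$ has the same effect on the observations as conditioning on $A_i$. Hence
$$\phi(V\setminus L_i)-\phi(V)=\operatorname{Cov}(F,1_{A_i}\mid V)/\pi_i.$$
Given $V$, the $A_i$ with $i$ even are independent, and so are those with $i$ odd. Bessel's inequality, applied to each family, gives
$$\operatorname{Var}\phi(V)\le2\big((1-w)^{-2}-1\big).$$
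The same bound holds for $F'$. Thus $\operatorname{Cov}(F,F')\le r'+2((1-w)^{-2}-1)$, which is at most $r$ for small $w$. ∎

**Placing signals in several windows.** Let $K$ satisfy (A.4) and vanish outside $[-1,1]$. Let $W_i=(x_i-b_i,x_i+b_i)$, $i\ge1$, be finitely or countably many disjoint intervals whose union $J$ has $\nu(J)\le1/2$.

For each $i$, take an independent copy $(R^i_j,\theta^i_j,\xi^i_j)$ of the construction in Lemma 8, with parameters $\ell_i$ and $z_i$. Let $R_j^i$ have the law $\nu$ conditioned to avoid $W_1,\dots,W_{i-1}$, and use the function
$$g_i(y)=\sqrt{\frac{1-\nu(J)}{\ell_ia_i}}\;K\Big(\frac{x_i-y}{b_i}\Big),\qquad a_i=\int K\Big(\frac{x_i-y}{b_i}\Big)^2\varphi(y)\,dy.\tag{4.8}$$
Then $\ell_iEg_i(R^i_0)^2\le1$.

Put $(R_j,\xi_j)=(R^i_j,\xi^i_j)$ for the least $i$ such that $R_j^i\in W_i$. If there is no such $i$, draw $R_j$ independently from $\nu'=\nu(\cdot\mid J^c)$ and put $\xi_j=0$. The first $i-1$ attempts all fail with probability $1-\nu(W_1\cup\dots\cup W_{i-1})$. We therefore have the following properties.

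- The $R_j$ are i.i.d. with law $\nu$, and are independent of the family $\boldsymbol\theta$ of all the signals.
- Given $\boldsymbol\theta$, the pairs $(R_j,\xi_j)$ are independent. Given also $R_j=x\in W_i$, the variable $\xi_j$ is normal with mean $\theta_j^ig_i(x)$ and variance one.
- If $g_i\le\varepsilon_0$ for all $i$, then $(R_j,\xi_j)$ is stationary with $\widetilde\rho(1)\le r$, by Lemma 8 and (F1).

## 5 Proof of the Main Results

Throughout this section, $I_n=[c_n-1/(2c_n),c_n]$. On this interval $\varphi(c_n)\le\varphi\le2\varphi(c_n)$.

### 5.1 Proof of Theorem 1 and Corollary 2

Since $2c_n\gamma_n\le1$, we have $c_n\le n$ for large $n$. We may assume $nP(|Y_1|>M_n)\le1$, as the probability bound is trivial otherwise.

By Lemma 7, $np_n/\log^2n\to\infty$ uniformly on $C_n$. On the event of that lemma, therefore, $D_n\ge np_n/2$ on $C_n$ for large $n$. If also $\max_{j\le n}|Y_j|\le M_n$, then (4.1) gives (3.1). This proves the probability bound. The almost sure statement follows from the Borel–Cantelli lemma and the observation after (4.1).

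For the three cases of the corollary, take respectively $M_n=C\sqrt{\log(n+1)}$, $M_n=C$ and $M_n=n^{1/p}$. ∎

### 5.2 Proof of Theorem 3

Sufficiency follows from Corollary 2. For necessity we construct a sequence which occasionally repeats one pair of values many times.

*Construction.* Fix an integer $q$ with $160/q^2\le r$. To each $m\ge1$ and $t\in\mathbb Z$ attach an independent *burst*, defined as follows. It has two independent labels $a,b$ with law $\nu$. It also has an independent level $\Theta\in\{0,\dots,qm\}$, with probabilities $\pi_i=4^{-m-i}$ for $i\ge1$ and the remaining mass $\pi_0$ at $0$. Given these, each of the times $t,\dots,t+2m^2-1$ is marked independently with probability $\sin^2(\pi\Theta/(2qm))$. At a marked time $j$, the burst proposes $a$ if $j-t$ is even and $b$ if it is odd.

Since $\sum_m2m^24^{-m}<\infty$, each time receives finitely many proposals almost surely. Let $X_j$ be the proposal with the largest $m$, breaking ties by the largest $t$. If there is no proposal, let $X_j$ be a fresh variable with law $\nu$.

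The sequence is stationary. Given all levels and marks, $X_j$ and $X_{j+1}$ are distinct members of an i.i.d. normal family. So the sequence is standard.

*Mixing.* Consider one burst and a square integrable function $F$ of its proposals. Let $\phi_i$ and $v_i$ be the mean and variance of $F$ given $a$, $b$ and $\Theta=i$. Nothing is proposed at level $0$, so $\phi_0$ is a constant.

The conditional laws at two consecutive levels have densities $p,p'$ with
$$H^2:=\int(\sqrt p-\sqrt{p'})^2=2-2\cos^{2m^2}\Big(\frac{\pi}{2qm}\Big)\le\frac5{q^2}\le\frac12.$$
Center $F$ at $(\phi_i+\phi_{i-1})/2$ and apply the Cauchy–Schwarz inequality. This gives
$$(\phi_i-\phi_{i-1})^2\le2H^2\big(v_i+v_{i-1}+(\phi_i-\phi_{i-1})^2/2\big),$$
and hence $(\phi_i-\phi_{i-1})^2\le4H^2(v_i+v_{i-1})$. We also have
$$\sqrt{\pi_i}\,|\phi_i-\phi_0|\le\sum_{l=1}^i2^{l-i}\sqrt{\pi_l}\,|\phi_l-\phi_{l-1}|.$$
Young's convolution inequality and $\pi_i\le\pi_{i-1}$ now yield
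$$\operatorname{Var}E(F\mid\Theta,a,b)\le E\sum_i\pi_i(\phi_i-\phi_0)^2\le4E\sum_{i\ge1}\pi_i(\phi_i-\phi_{i-1})^2\le32H^2\operatorname{Var}F\le r\operatorname{Var}F.$$
By (F2), the proposals of one burst have $\widetilde\rho(1)\le r$. By (F1), so does $(X_j)$.

*Failure of convergence.* We work along a subsequence on which $nh_n\gamma_n\le C(\log n)^{5/2}$. For large $n$ in it, $h_n\le n^{-\delta/2}$ and $c_n\le\sqrt{2\log n}$.

We first check that $p_n\le Ch_n\gamma_n$ on $I_n$. For compactly supported $K$, this follows from $h_nc_n\to0$. Otherwise it follows from $h_n^2=o(\gamma_n)$ and the bound $\varphi(x-y)\le2\varphi(x)+2y^2$, which holds because $\sqrt\varphi$ is 1-Lipschitz. By Lemma 7, with probability tending to one,
$$\sup_{I_n}D_n\le C(\log n)^{5/2}.\tag{5.1}$$

Let $m=\lfloor\varepsilon\log n\rfloor$ and $y=\sqrt{\varepsilon\log n}$. Call a burst $(m,t)$ with $0\le t\le n-2m^2$ *good* if
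$$\Theta=qm,\qquad a\in I_n,\qquad |b|\ge y,\qquad \big||b|-a\big|\ge1.$$
For small fixed $\varepsilon$ and large $n$, this has probability at least
$$4^{-(q+1)m}\,\frac{\gamma_n}{2c_n}\,\big(1-\Phi(y+2)\big)\ge n^{-1+\delta/2}.$$
So a good burst exists with probability tending to one. Select the first.

Conditioning on its position does not increase the probability that any other burst has positive level. Hence the probability that its time span meets that of another burst with positive level and index $m'\ge m$ is at most $\sum_{m'\ge m}4m'^24^{-m'}$, which tends to zero. With probability tending to one, the sample therefore contains the string $a,b,a,b,\dots$ of length $2m^2$.

Let $(X_j')$ be obtained by changing the sign of $b$ in the selected burst, if there is one. It has the same law as $(X_j)$. Put
$$S=D_n(a)\big(\mu_{d,n}(a)-\mu_d(a)\big)=\sum_{j<n}K_j(a)(X_{j+1}-X_j+a),$$
and define $S'$ and $\Delta_n'$ from $(X_j')$ in the same way.

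Each of the $m^2$ terms of the string with $X_j=a$ changes by $2bK(0)$. The only other terms that change are the $m^2$ terms with $X_j=b$. Their weights are $O(h_n)$ in both samples, since $|a\pm b|\ge1$. Also $\max_{j\le n}|X_j|\le2\sqrt{\log n}$ with probability tending to one. So, with probability tending to one,
$$|S-S'|\ge2m^2yK(0)-o(1)\ge c(\log n)^{5/2}.$$
Applying (5.1) to both samples, we get $P(\Delta_n+\Delta_n'\ge2c')\to1$ for some $c'>0$. Thus $P(\Delta_n\ge c')\ge1/2-o(1)$ along the subsequence. ∎

### 5.3 Proof of Theorem 4

Under the assumptions of (a), Lemma 7 and (B.2) give
$$\sup_{x\in C_n}\Big|\frac{D_n(x)}{nh_nf(x)}-1\Big|\to0\quad a.s.\tag{5.2}$$

**Part (a).** Fix $r\in(\widetilde\rho_\infty,1)$, an integer $k$ with $\widetilde\rho(k)\le r$, and numbers $\lambda\in(0,\lambda(r))$ and $\eta\in(0,1/2)$. Let $N=N_l=\lfloor(1+\eta)^l\rfloor$ and $h=h_N$. For large $l$ and $N_{l-1}<n\le N$, both $N/n$ and $h_n/h$ lie in $[1,1+2\eta]$.

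Put $e_j=\sigma_d(X_j)Y_{j+1}1_{\{|Y_{j+1}|\le M_N\}}$ and
$$S_n(y)=\sum_{j<n}K\Big(\frac{y-X_j}{h_n}\Big)e_j,\qquad v(x)^2=Nhf(x)\sigma_d(x)^2\|K\|_2^2.$$
Almost surely, $T_n=S_n/D_n$ for large $l$. Take a grid $\mathcal G$ in $C_N$ of mesh $\eta h$. It has at most $N^{\tau+\kappa+o(1)}$ points.

Let $x\in\mathcal G$ and $|y-x|\le\eta h$. The summands of $S_n(y)$ vanish unless $|X_j-x|\le3h$, so they are bounded by $C\sigma_d(x)M_N$. By (B.1),
$$\sigma_d(x)M_N\log^2N=o(v(x)\log N)$$
uniformly in $x$. As in Lemma 7, the absolute values of their means add up to $O(v(x))$. Thus the means, and the terms in $u^2$ in the exponential inequalities, are negligible in what follows.

*Oscillation.* The second moments of the summands of $S_n(y)-S_N(x)$ add up to at most $C(\eta^{2\alpha}+\eta)v(x)^2$. Apply (4.5), with $u$ a large multiple of $\log N$, to all $n\in(N_{l-1},N]$, all $x\in\mathcal G$, and all $y$ in a grid of mesh $N^{-3/\alpha}$ in $[x-\eta h,x+\eta h]$. Between points of this finer grid, $S_n$ varies by $O(\sigma_d(x)M_N)$. Hence, almost surely and uniformly in $n,x,y$,
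$$|S_n(y)-S_N(x)|\le\big(C\eta^{\alpha/2}+o(1)\big)v(x)\log N,$$
with $C$ independent of $\eta$.

*Grid points.* Fix an integer $q$, and cut $\{0,\dots,N-1\}$ into blocks of length $q$ separated by gaps of length $k$. The summands of $S_N(x)$ outside the complete blocks have second moments adding up to at most $Cv(x)^2/q$ for large $N$. By (4.5), their sum is almost surely at most $(Cq^{-1/2}+o(1))v(x)\log N$ in absolute value, uniformly on $\mathcal G$.

Let $A_j=\{|X_j-x|\le h\}$. For $1\le j\le q$, Hölder's inequality and (B.3) give, uniformly in $x$,
$$E\big(|Y_1Y_{j+1}|;A_0\cap A_j\big)\le E\big(|Y_1|^3;A_0\big)^{2/3}P(A_0\cap A_j)^{1/3}=o(hf(x)).$$
The variances of the block sums therefore add up to at most $(1+o(1))v(x)^2$. The sequence of block sums has $\widetilde\rho(1)\le r$. Apply Lemma 6 to it with $u=(\tau+\kappa+\eta)\log N$. The total failure probability over $\mathcal G$ is $O(N^{-\eta/2})$, which is summable in $l$.

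Combining these bounds with (5.2) and (B.2), we obtain
$$\limsup\Lambda_n\le\sqrt{1+2\eta}\,\Big(\frac{\tau+\kappa+\eta}{\lambda}+Cq^{-1/2}+C\eta^{\alpha/2}\Big)\quad a.s.$$
Let $q\to\infty$ and $\eta\to0$, then $\lambda\uparrow\lambda(r)$, and finally $r\downarrow\widetilde\rho_\infty$.

**Part (b).** Fix a small $\delta>0$ and put $\lambda=(1+\delta)\lambda(r)$. In this part, constants written $C$ do not depend on $\delta$.

*Construction.* Choose integers $n_1<n_2<\cdots$ with $\log n_l\ge2^l$. For each $l$, place $\lfloor\delta2^{-l-1}n_l^\tau\rfloor$ disjoint windows of half-length $n_l^{-\tau}$ in the interval $(\delta2^{-l},\delta2^{1-l})$. Give them the parameters
$$\ell=\lceil(1+\delta)n_l\rceil,\qquad z=(1-\delta)\tau\lambda^{-1}\log n_l.$$
Apply the construction at the end of Section 4 to all these windows together. We have $J\subset[0,\delta]$. For $n_1$ large enough, (4.8) gives $g_i\le\min(\varepsilon_0,\delta)$ and $(z_i+1)g_i\le1$ for every $i$.

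For $x\in W_i$, let $q_x$ be the density of $\theta_0^ig_i(x)+G_0$. Note that $q_x\ge\varphi/2$. Let $H_x$ be the increasing map that carries $q_x$ to $\nu'$. Define
$$X_{j+1}=\begin{cases}H_{R_j}(\xi_j)&\text{if }R_j\in J\text{ and }R_{j+1}\notin J,\\ R_{j+1}&\text{otherwise.}\end{cases}$$
This sequence is stationary, with $\widetilde\rho(2)\le r$. We have $X_j\in J$ exactly when $R_j\in J$, and then $X_j=R_j$. Two consecutive values are never both replaced. Only values outside $J$ are replaced, and given all the $R_j$, a replacement has law $\nu'$. Hence the sequence is standard.

*Conditional moments.* Write $E_t$ for integration against the normal law with mean $t\in[0,1]$ and variance one, and $\|\cdot\|_x$ for the norm of $L^2(q_x)$. By the Cauchy–Schwarz inequality,
$$|E_tF-E_0F|\le\sqrt{e^{t^2}-1}\,(E_0F^2)^{1/2}\le3t\|F\|_x,\qquad E_t|F|\le5\|F\|_x.\tag{5.3}$$
Taking $F=H_x^2$ shows that $E(X_{j+1}^2\mid\boldsymbol\theta,R_j)\le C$. Taking $F=1_I(H_x)$ shows that $P(X_j\in I\mid\boldsymbol\theta)\le C|I|^{1/2}$ for every interval $I$.

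For $j\ge2$, the variables $X_0$ and $X_j$ are independent given $\boldsymbol\theta$, while $X_0$ and $X_1=Y_1$ are independent. So (B.3) holds. The remaining assumptions of (a) are immediate for a standard sequence on $[-1,1]$, with $M_n=2\sqrt{\log(n+1)}$.

The increasing coupling is optimal for the quadratic Wasserstein distance $\mathcal W_2$. Therefore
$$\|H_x-\mathrm{id}\|_x\le\mathcal W_2(q_x,\nu)+\mathcal W_2(\nu,\nu')\le C\sqrt\delta.$$
Here the first distance is at most $g_i(x)\|\theta^i_0\|_2$, and the second is bounded by redrawing a normal variable from $\nu'$ whenever it falls in $J$. By (5.3),
$$|E_tH_x-E_0H_x-t|\le C\sqrt\delta\,t.$$
Averaging over $t=\theta^i_0g_i(x)$ gives $\int H_xq_x-E_0H_x\le Cg_i(x)$.

Since $\nu$ is centered, $\int_Jy\,\nu(dy)=-\nu(J^c)\int H_xq_x$. So for $x\in W_i$ and $\theta_j^i\ge z_i$,
$$E(X_{j+1}\mid\boldsymbol\theta,R_j=x)=\nu(J^c)\Big(E_{\theta^i_jg_i(x)}H_x-\int H_xq_x\Big)\ge\big((1-C\sqrt\delta)z_i-C\big)g_i(x).\tag{5.4}$$

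*The large deviation.* Let $n=n_l$. There are $n^{\tau-o(1)}$ windows at this scale. By (4.6), the events $\{\theta^i_{-1}=\dots=\theta^i_n\ge z_i\}$ for these windows have probability at least $c_\delta n^{-(1-\delta)\tau}$, and they are independent. With probability tending to one, at least one of them occurs. Condition on $\boldsymbol\theta$ and choose such a window $i$.

The sum $S=\sum_{j<n}K_j(x_i)X_{j+1}$ has conditionally 1-dependent terms, so its conditional variance is $O(nh_n)$. We have $a_i\sim h_n\varphi(x_i)\|K\|_2^2$. By (4.8) and (5.4), for large $l$ the conditional mean of $S$ is at least
$$(1-C\sqrt\delta)\,z_i\sqrt{nh_n\varphi(x_i)}\,\|K\|_2.$$
Now $T_n(x_i)=S/D_n(x_i)$, and $z_i\to\infty$ as $l\to\infty$. Chebyshev's inequality and (5.2) give
$$P\big(\Lambda_{n_l}\ge(1-C\sqrt\delta)\tau/\lambda(r)\big)\to1.$$
Events whose probabilities tend to one occur infinitely often almost surely. It remains to choose $\delta$ with $C\sqrt\delta\le\varepsilon$. ∎

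### 5.4 Proof of Theorem 5

*Upper bound.* With $h_n=\psi_n$ we have $nh_n\gamma_n=\psi_n^{-2}\log^2n$. Take $M_n=6\sqrt{\log(n+1)}$, so that $nP(|Y_1|>M_n)\to0$ uniformly on $\mathcal P_n$. The right side of (3.1) is $C(2\psi_n+M_n\psi_n^2)=O(\psi_n)$. The probability bound of Theorem 1 gives the claim.

*Lower bound.* Let $h=\psi_n$, and place $m=\lfloor1/(4c_nh)\rfloor$ disjoint windows of half-length $h$ in $I_n\subset[1/2,\infty)$. For large $n$ we have $m\ge n^{\delta/4}$.

Use the construction of Section 4 with $K(y)=(1-|y|)_+$, a fixed $\lambda>\lambda(r)$, $\ell=2n$ and $z=\varepsilon\log n$. By (4.8), $\max g_i=g_i(x_i)$ has order $h/\log n$, and the Lipschitz constant of $g_i$ has order $1/\log n$. Put
$$X_{j+1}=\begin{cases}|R_{j+1}|\operatorname{sign}\xi_j&\text{if }R_j\in J\text{ and }|R_{j+1}|<1/2,\\R_{j+1}&\text{otherwise.}\end{cases}$$
Call the resulting law $P_0$. For $s\in[z,z+1]$, let $P_{i,s}$ be the law obtained by replacing the signal $\theta^i$ with the constant $s$. This makes the $i$th component of the construction i.i.d.

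Under each of these laws, $\widetilde\rho(2)\le r$, $|X_j|=|R_j|$, $\varphi/2\le f\le2\varphi$ and $E(X_1^2\mid X_0)=1$. The function $e(x)=E(X_1\mid X_0=x)$ vanishes outside $J$, and
$$e(x)=E\big(|R_0|;|R_0|<1/2\big)\;E\big[2\Phi(\theta_0^ig_i(x))-1\big],\qquad x\in W_i.$$
Thus $|e|\le1/2$, and $e$ is $C\varepsilon$-Lipschitz for large $n$. We have
$$\mu_d(x)=-x+e(x),\qquad \sigma_d=\sqrt{1-e^2},\qquad Y_1^2\le(8R_1^2+2)/3.$$
So all these laws belong to $\mathcal P_n$ if $\varepsilon$ is small and $n$ is large.

Under $P_0$ we have $e(x_i)=O(h/\log n)$, whereas under $P_{i,s}$ we have $e(x_i)\ge c\varepsilon h$. The two drifts therefore differ at $x_i$ by more than $2c'\psi_n$, for some $c'>0$.

Under $P_0$, the events $\mathcal E_i=\{\theta^i_{-1}=\dots=\theta^i_n\ge z\}$ are independent. By (4.6), their common probability $p$ is at least $cn^{-\lambda\varepsilon}$. Given $\mathcal E_i$, the law of $(X_0,\dots,X_n)$ is a mixture of its laws under the $P_{i,s}$.

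The measure $Q=m^{-1}\sum_iP_0(\cdot\mid\mathcal E_i)$ has density $(mp)^{-1}\sum_i1_{\mathcal E_i}$ with respect to $P_0$. The variance of this density is at most $1/(mp)$, which tends to zero if $\lambda\varepsilon<\delta/4$. So the total variation distance between $Q$ and $P_0$ tends to zero.

Given an estimator, let $A$ be the event that it lies within $c'\psi_n$ of the drift of $P_0$, uniformly on $C_n$. Then $P_0(A^c)+Q(A)\ge1-o(1)$, uniformly over estimators. Under each $P_{i,s}$, the event $A$ forces an error greater than $c'\psi_n$. This proves the lower bound. ∎

### 5.5 Proof of the Assertion in Remark 2

The sampled process is Gaussian, with spectral density bounded above and away from zero. Maximal correlations between jointly Gaussian families equal the corresponding maximal linear correlations [12], so $\widetilde\rho(1)<1$. The other hypotheses of [3] hold with $\xi=1/8$.

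Let $m_n=nP(X_0\in I_n)$, which tends to infinity. Apply (4.3) to even and odd indices separately. It shows that, with probability tending to one, at least $cm_n$ indices $i<n$ satisfy $X_i\in I_n$ and $Y_{i+1}\ge1$.

For $l\ge1$, the quantity $E(K_l(x)\mid X_0=x)$ is $h_n$ times the density at $x$ of the normal law with mean $e^{-ld}x$ and variance $1-e^{-2ld}+h_n^2$. For $x\in I_n$ it is at most $Ch_n$, and it is at most $Ch_n\gamma_n$ when $l>\log n$. By reversibility,
$$E\sum_{i<n}1_{I_n}(X_i)\sum_{j<n,\,j\ne i}K_j(X_i)\le Cm_n(h_n\log n+nh_n\gamma_n)\le Cm_nn^{-1/4}.$$
By Markov's inequality, with probability tending to one, one of the $cm_n$ indices above has $\sum_{j\ne i}K_j(X_i)\le n^{-1/8}$. Since $\max_{j\le n}|X_j|=O_P(\sqrt{\log n})$, for this index
$$\mu_{d,n}(X_i)-\mu_d(X_i)\ge\sqrt{1-e^{-2d}}-o_P(1).$$
Hence $\Delta_n$ does not tend to zero in probability. ∎

## References

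[1] Aeckerle-Willems, C., Strauch, C. Sup-norm adaptive simultaneous drift estimation for ergodic diffusions. arXiv:1808.10660, 2018.

[2] Aida, S., Stroock, D. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 1994, pp. 75–86.

[3] Arfi, M. Drift estimation from $\widetilde\rho$-mixing sequences. *Int. J. Open Problems Compt. Math.* 1, No. 1, 2008.

[4] Arfi, M. Kernel regression for $\widetilde\rho$-mixing observations. *Pak. J. Stat. Oper. Res.* 7, 2011, pp. 139–147.

[5] Bradley, R.C. On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.* 5, 1992, pp. 355–373.

[6] Bradley, R.C. *Introduction to Strong Mixing Conditions*, Vols. 1–3. Kendrick Press, 2007.

[7] Bryc, W., Smoleński, W. Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.* 119, 1993, pp. 629–635.

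[8] Einmahl, U., Mason, D.M. An empirical process approach to the uniform consistency of kernel-type function estimators. *J. Theoret. Probab.* 13, 2000, pp. 1–37.

[9] Gao, J., Kanaya, S., Li, D., Tjøstheim, D. Uniform consistency for nonparametric estimators in null recurrent time series. *Econometric Theory* 31, 2015, pp. 911–952.

[10] Hansen, B.E. Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* 24, 2008, pp. 726–748.

[11] Kanaya, S. Uniform convergence rates of kernel-based nonparametric estimators for continuous time diffusion processes: a damping function approach. *Econometric Theory* 33, 2017, pp. 874–914.

[12] Kolmogorov, A.N., Rozanov, Yu.A. On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 1960, pp. 204–208.

[13] Kristensen, D. Uniform convergence rates of kernel estimators with heterogeneous dependent data. *Econometric Theory* 25, 2009, pp. 1433–1445.

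[14] Peligrad, M., Gut, A. Almost-sure results for a class of dependent random variables. *J. Theoret. Probab.* 12, 1999, pp. 87–104.

[15] Steele, J.M. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14, 1986, pp. 753–758.

[16] Stone, C.J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1982, pp. 1040–1053.

[17] Utev, S., Peligrad, M. Maximal inequalities and an invariance principle for a class of weakly dependent random variables. *J. Theoret. Probab.* 16, 2003, pp. 101–115.

[18] Zhao, Y., Lin, Z. Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882, 2013.
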